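# Identification under Coefficient Modulation by Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Three state-conditional covariances determine a linear DAG whose coefficients and relative noise variances are log-affine in the state, provided no edge is balanced. The existing proof removes sinks from two competing models and inducts on the dimension. We give a direct proof. A precision matrix is a sum with one term per structural equation, so the equations that two models share can be cancelled at once. The equality case of Hölder's inequality then shows that no equation remains. The argument proves the full theorem and also excludes competitors whose coefficients vary arbitrarily. Separately, we reprove the accompanying reversal theorem, replacing its 8192-cell interval computations by a table of fifteen tangent lines.

## 1 Introduction

Coefficients that move with an observed state can make a causal graph identifiable from second moments. This is the main theorem of *Causal Reversal and Identification under Coefficient Modulation* (Anonymous, Theorem 5), cited below as CM. Its proof writes each log precision diagonal as a log-sum-exp and differentiates twice. It applies the resulting convexity to both the true model and a competitor, and compares their minimum curvatures to find a shared sink. It then removes that sink, checks that both marginal models inherit the assumptions, and inducts. How much of this does uniqueness require?

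We show that no variable needs to be removed. We work with partial sums of the precision matrix over *arbitrary* sets of equations. Such a sum need not be the precision of any marginal, but it still detects sinks. On ancestral sets this gives the sink criterion of CM. On the set where two models disagree, it gives uniqueness in one step.

The induction, the reduced models and the convexity analysis of the competitor all drop out. Since the last of these was the only use of the competitor's coefficient law, the conclusion also becomes stronger.

Section 2 states the main theorem, and Appendix A proves it. Section 3 and Appendix B treat the reversal theorem and are independent of the main proof. No result of CM is assumed.

## 2 Identification from Three Covariances

### 2.1 The Model

Fix three states $v_1<v_2<v_3$, called anchors, and write $v_2=(1-t)v_1+tv_3$.

**Assumption 1 (log-affine graph model).** For a DAG $G$ on $[d]$, the observations at state $v$ satisfy $X=B(v)X+\varepsilon$, where $\varepsilon$ is centred with covariance $Q(v)$ and

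$$B_{ij}(v)=\beta_{ij}e^{\kappa_{ij}v},\qquad Q(v)=g(v)\,\mathrm{diag}(d_ie^{a_iv}).$$

Here $d_i>0$, the function $g$ is positive and otherwise free, and $\beta_{ij}\ne0$ if and only if $j\to i$.

**Assumption 2 (separation).** The imbalance $\eta_{ij}=2\kappa_{ij}-a_i+a_j$ is nonzero on every edge $j\to i$.

Let $\Sigma(v)$ be the covariance of $X$ at state $v$. A set $R$ is *ancestral* if it is closed under taking parents. For such a set, and for any positive function $f$ on the anchors, put

$$\Omega_R=(\Sigma_{RR})^{-1},\qquad \rho(f)=\frac{f(v_1)^{1-t}f(v_3)^t}{f(v_2)},\qquad J_{R,j}=\log\rho(\Omega_{R,jj}).$$

Thus $J_{R,j}$ is the signed gap of CM. The ratio $\rho$ is multiplicative and equals $1$ on every function $Ce^{\lambda v}$ with $C>0$.

### 2.2 Partial Sums of the Precision

Write $q_i=Q_{ii}$ and let $r_i$ be row $i$ of $I-B$. The pair $(r_i,q_i)$ records the $i$th structural equation. For any $S\subseteq[d]$, define

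$$K^S=\sum_{i\in S}r_i^\top r_i/q_i .$$

**Lemma 1 (sinks of any subset).** *Under Assumptions 1–2, every $j\in S$ satisfies $\rho(K^S_{jj})\ge\rho(1/g)$, with equality if and only if $j$ is a sink of $G[S]$.*

A *competitor* is a linear model $(G',B',Q')$ on a DAG, with $Q'(v)=g'(v)\,\mathrm{diag}(d_i'e^{a_i'v})$ positive definite. Its coefficients may depend on the state in any way, provided each edge coefficient is nonzero at some anchor. Every model satisfying Assumption 1 is a competitor, whether or not it is separated.

**Theorem 2 (identification; CM, Theorem 5, with a larger class of competitors).** *Under Assumptions 1–2, the following hold.*

*(i) For ancestral $R$, the nodes minimizing $J_{R,j}$ are precisely the sinks of $G[R]$.*

*(ii) If $s$ is such a sink and $j\in R\setminus\{s\}$, then $B_{sj}=-\Omega_{R,sj}/\Omega_{R,ss}$ at each anchor. The parents of $s$ are the nodes $j\in R\setminus\{s\}$ with $\Omega_{R,sj}(v_2)\neq0$.*

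*(iii) A competitor with the same three covariances has $G'=G$, and has $B'=B$ and $Q'=Q$ at the anchors.*

*Within Assumption 1, the three covariances therefore determine $B(v)$ at every state. They determine $Q(v)$ only at the anchors.*

**Why one step suffices.** Let $S$ index the equations on which the two models differ. All other terms cancel from the common precision, so the models have the same $K^S$. By Lemma 1, a sink of $G'[S]$ is also a sink of $G[S]$. Both models read its equation from the same row of $K^S$, so it could not have belonged to $S$.

## 3 Reversal from Fifteen Tangents

Let $\beta=\mathrm{Cov}(X,Y)/\mathrm{Var}X$ and $\alpha=\mathrm{Cov}(X,Y)/\mathrm{Var}Y$. With $H$ denoting differential entropy, the pooled criterion is

$$D=H(Y)+H(X-\alpha Y)-H(X)-H(Y-\beta X).$$

It prefers $X\to Y$ when positive. CM standardizes the four variables. This leaves $D$ unchanged, because the two variances in each pair multiply to $\det\mathrm{Cov}((X,Y))$.

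**Theorem 3 (reversal; CM, Theorem 1).** *Take independent uniform signs $V,U_x,U_y$ and standard Gaussians $Z_x,Z_y$, all mutually independent. Let $X=2^{(V+U_x)/2}Z_x$ and $Y=b(V)X+2^{(V+U_y)/2}Z_y$, with $b(V)=2^{mV}$. Then*

$$0.0355<D|_{m=0}<0.0575,\qquad -0.1037<D|_{m=1}<-0.0812 .$$

*Moreover, $D<0$ whenever $|b(-1)-\frac12|\le10^{-4}$ and $|b(1)-2|\le10^{-4}$. Both signs survive sufficiently small bounded smoothing of the states.*

**Why a coarse approximation suffices.** After normalization, an error of range $\epsilon$ in a log density costs at most $\epsilon^2/8$ in entropy. We can therefore tolerate $\epsilon=0.16$, which takes two to four tangents per density. The proof still needs arithmetic, but a calculator and a normal table are enough.

## 4 Related Work

**Precision matrices and sinks.** The model, the gap criterion and both original theorems are due to CM. Hölder's inequality is the three-point form of the log-convexity used there, and the determinant identity we use appears in its Appendix I. The precision factorization and sink-row formula are standard (Loh & Bühlmann, 2014; Ghoshal & Honorio, 2018). Comparing two models at a childless node appears in Peters & Bühlmann (2014), and CM credits its induction to Zhou et al. (2023).

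**Cancelling equations.** Squires et al. (2023) cancel unchanged rank-one terms between the precisions of two interventional settings. Ghoshal & Honorio (2019) find sinks of a difference graph from a difference of precisions. Both compare different distributions with a common causal order. We apply the cancellation to two representations of the same covariances, whose orders may conflict.

**Mixture entropies.** Gaussian minorants obtained from tangents in $x^2$ are standard in variational inference (Palmer et al., 2005). Eskenazis et al. (2018) compare entropies of scale mixtures through Gibbs' inequality. Nielsen & Sun (2016) bound mixture entropies by piecewise envelopes. Appendix B combines these ideas with Hoeffding's lemma.

## 5 Conclusion

The sink criterion holds for every subset of the structural equations. Applied to the equations that two models do not share, it proves uniqueness without recursion. Only the true model needs log-affine coefficients.

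## A Proofs for Identification

All functions are restricted to the anchors unless stated otherwise. Put $c=\rho(1/g)$.

### A.1 Proof of Lemma 1

We have $K^S_{jj}=\sum_{i\in S}f_i$, where $f_i=r_{ij}^2/q_i$. Each nonzero $f_i$ has the form $Ce^{\lambda v}/g(v)$, so $\rho(f_i)=c$. By Hölder's inequality,

$$c\,K^S_{jj}(v_2)=\sum_{i\in S}f_i(v_1)^{1-t}f_i(v_3)^t\le K^S_{jj}(v_1)^{1-t}K^S_{jj}(v_3)^t .$$

Equality holds exactly when the vectors $(f_i(v_1))_{i\in S}$ and $(f_i(v_3))_{i\in S}$ are proportional. If $j$ has no child in $S$, they are, since only $f_j$ is nonzero. If $j$ has a child $i\in S$, they are not, since $f_i/f_j$ is a positive multiple of $e^{\eta_{ij}v}$ and $\eta_{ij}\ne0$. □

### A.2 Proof of Theorem 2

For ancestral $R$ we have $(I-B)_{RR}X_R=\varepsilon_R$, so $\Omega_R$ is the $R\times R$ block of $K^R$. For any $S$ and any sink $s$ of $G[S]$, only the term $i=s$ contributes to row $s$ of $K^S$. Hence

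$$K^S_{s\,\cdot}=r_s/q_s,\qquad K^S_{ss}=1/q_s. \tag{1}$$

These two facts hold for every linear DAG model with diagonal noise covariance, including a competitor.

*(i) and (ii).* Take $S=R$. Since $G[R]$ has a sink, Lemma 1 gives (i). Equation (1) gives (ii).

*(iii).* By acyclicity, $\prod_iq_i=\det\Sigma=\prod_iq_i'$. Applying $\rho$ gives $\rho(g)^d=\rho(g')^d$, so $\rho(1/q_i')=c$ for every $i$.

Let $S$ be the set of $i$ for which $(r_i,q_i)\ne(r_i',q_i')$ at some anchor. Cancelling the other terms from

$$\sum_i r_i^\top r_i/q_i=\Sigma^{-1}=\sum_i r_i'^\top r_i'/q_i'$$

leaves $K^S=K'^S$. Suppose $S$ is nonempty, and take a sink $s$ of $G'[S]$. By (1) for the competitor, $\rho(K^S_{ss})=\rho(1/q_s')=c$. By Lemma 1, $s$ is also a sink of $G[S]$. Now (1) for both models gives $q_s=q_s'$ and $r_s=r_s'$, contradicting $s\in S$. Thus $S$ is empty, which proves (iii).

*Other states.* Two values of $\beta_{ij}e^{\kappa_{ij}v}$ determine that function. Multiplying $g$ by $\exp\prod_k(v-v_k)$ preserves the three covariances and changes $Q$ at every other state. □

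**Weaker separation.** CM also remarks that it suffices for each non-sink of each ancestral set to have an edge with $\eta_{ij}\neq0$ to a child in that set. Under this condition, A.1 proves Lemma 1 for ancestral sets. In (iii), enlarge $S$ by its ancestors in $G$. The cancellation still holds, and every $G$-sink of the enlarged set lies in the original $S$, so the same contradiction follows.

## B Proofs for Reversal

### B.1 Two Entropy Bounds

Let $A=\sqrt W Z$, where $Z$ is standard Gaussian and independent of $W$. Suppose $W>0$ is nonconstant and takes finitely many values, the largest being $w_*$. The density of $A$ is $(2\pi)^{-1/2}e^{\psi(x^2/2)}$, where

$$\psi(s)=\log\mathbb E\big[W^{-1/2}e^{-s/W}\big].$$

This function is strictly convex by Hölder's inequality, and $\psi'\le-1/w_*$.

Let $\phi$ be the maximum of the tangents $a_k-b_ks$ to $\psi$ at positive points $\tau_1<\dots<\tau_n$. Its corners are $s_k=(a_k-a_{k+1})/(b_k-b_{k+1})$ for $1\le k<n$. Set $s_0=0$ and choose any $s_n>s_{n-1}$. Define

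$$h(A)=H(A)-\tfrac12\log2\pi,\qquad M(s)=\mathbb E(A^2/2-s)_+,$$

$$C=-\mathbb E\,\phi(A^2/2),\qquad I=\frac1{\sqrt{2\pi}}\int e^{\phi(x^2/2)}\,dx .$$

**Lemma 4 (tangent bound).** *If $(\psi-\phi)(s_k)\le\epsilon$ for $0\le k\le n$, then*

$$0\le C+\log I-h(A)\le\epsilon^2/8+(b_n-1/w_*)M(s_n).$$

*Proof.* Put $\delta=(\psi-\phi)(A^2/2)\ge0$. The middle expression equals $\mathbb E\delta+\log\mathbb Ee^{-\delta}$, which is nonnegative by Jensen's inequality. With $\delta_0=\min(\delta,\epsilon)$, it is at most

$$\big(\mathbb E\delta_0+\log\mathbb Ee^{-\delta_0}\big)+\mathbb E(\delta-\delta_0).$$

Hoeffding's lemma (Hoeffding, 1963) states that $\log\mathbb Ee^{\xi-\mathbb E\xi}\le\epsilon^2/8$ whenever $\xi$ lies in an interval of length $\epsilon$. This bounds the bracket. The function $\psi-\phi$ is convex between consecutive $s_k$, so it is at most $\epsilon$ on $[0,s_n]$. Beyond $s_n$ its slope is at most $b_n-1/w_*$, which bounds the last term. □

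Gaussian integration gives each quantity in closed form:

$$M(s)=\mathbb E\Big[(W/2-s)\,\mathrm{erfc}\sqrt{s/W}+\sqrt{sW/\pi}\;e^{-s/W}\Big],$$

$$C=-a_1+\tfrac12b_1\mathbb EW-\sum_{k<n}(b_k-b_{k+1})M(s_k),$$

$$I=\sum_kI_k,\qquad I_k=\frac{e^{a_k}}{\sqrt{b_k}}\Big(\mathrm{erfc}\sqrt{b_ks_{k-1}}-\mathbf 1_{k<n}\,\mathrm{erfc}\sqrt{b_ks_k}\Big).$$

**Lemma 5 (change of scales).** *Let $(\sigma,\sigma')$ be positive, bounded away from $0$ and $\infty$, and independent of $Z$. If $|\log(\sigma'/\sigma)|\le r$ almost surely, then $|H(\sigma'Z)-H(\sigma Z)|\le r$.*

*Proof.* The density $f$ of $e^r\sigma Z$ decreases in $|x|$. By Gibbs' inequality,

$$H(\sigma'Z)\le-\mathbb E\log f(\sigma'Z)\le-\mathbb E\log f(e^r\sigma Z)=H(\sigma Z)+r.$$

Exchanging $\sigma$ and $\sigma'$ gives the other bound. □

### B.2 Proof of Theorem 3

*Step 1: five mixtures.* With $b_\pm=b(\pm1)$, the regression coefficients are

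$$\beta=\frac{b_-+4b_+}{5},\qquad\alpha=\frac{b_-+4b_+}{b_-^2+4b_+^2+5}. \tag{2}$$

So $(\beta,\alpha)$ is $(1,\frac12)$ at $m=0$ and $(\frac{17}{10},\frac25)$ at $m=1$. Let $A_1,\dots,A_5$ be the mixtures in Table 1. Conditioning on the three signs shows that the variables $Y,\ X-\alpha Y,\ X,\ Y-\beta X$ have the respective laws of

- $\sqrt2A_2,\ A_2/\sqrt2,\ A_1,\ A_1$ at $m=0$;
- $A_5,\ A_3/5,\ A_1,\ A_4$ at $m=1$.

Writing $h_i=h(A_i)$, we obtain

$$D|_{m=0}=2(h_2-h_1),\qquad D|_{m=1}=h_5+h_3-h_1-h_4-\log5. \tag{3}$$

*Step 2: evaluation.* The only choices are the tangent points $\tau_k$ and the final cutoffs $s_n$ in Table 2. All other entries are rounded evaluations of the formulas in B.1, computed from the unrounded tangents.

**Table 1.** The five mixtures. In each row $W$ is uniform on the list, counting repeats.

| | Values of $W$ | $\psi-\phi$ at $s_0,\dots,s_n$ | $C$ | $C+\log I$ |
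|---|---|---|---|---|
| $A_1$ | 1/4, 1, 1, 4 | .158, .132, .140, .148 | .7394 | .6646 |
| $A_2$ | 1/4, 5/8, 5/8, 1, 1, 5/2, 5/2, 4 | .099, .118, .131, .095 | .7367 | .6870 |
| $A_3$ | 5, 8, 17, 20 | .109, .131, .108 | 1.8148 | 1.7547 |
| $A_4$ | .61, 1.09, 1.36, 1.36, 1.69, 2.44, 4.09, 4.36 | .082, .089, .088, .085 | .9040 | .8615 |
| $A_5$ | 5/16, 1/2, 17/16, 5/4, 5, 8, 17, 20 | .141, .118, .127, .140, .108 | 1.3495 | 1.2883 |

**Table 2.** The fifteen tangents.

| | $\tau_k$ | $-a_k$ | $b_k$ | $s_k$ | $M(s_k)$ | $I_k$ |
|---|---|---|---|---|---|---|
| $A_1$ | .4 | .0405 | 1.3970 | .867 | .4323 | .7154 |
| | 2 | .7250 | .6077 | 3.437 | .1573 | .1638 |
| | 6 | 1.8445 | .2819 | 12 | .0129 | .0488 |
| $A_2$ | .4 | .0625 | 1.2226 | .967 | .3917 | .7442 |
| | 2 | .6693 | .5951 | 3.412 | .1314 | .1590 |
| | 7 | 1.5799 | .3282 | 12 | .0076 | .0484 |
| $A_3$ | 8 | 1.2591 | .0972 | 18.07 | 1.3002 | .8551 |
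| | 40 | 1.9815 | .0572 | 80 | .0300 | .0866 |
| $A_4$ | 1 | .3155 | .6416 | 2.225 | .3356 | .8277 |
| | 4 | .8572 | .3982 | 6.142 | .0882 | .1050 |
| | 10 | 1.6636 | .2669 | 16 | .0059 | .0257 |
| $A_5$ | .5 | .3747 | 1.0354 | 1.039 | 2.7736 | .5794 |
| | 2 | 1.0949 | .3421 | 3.432 | 2.1119 | .1566 |
| | 8 | 1.9258 | .1001 | 17.49 | .6770 | .1594 |
| | 40 | 2.6746 | .0572 | 80 | .0150 | .0452 |

For every mixture, Lemma 4 applies with $\epsilon=.16$ and a tail term below $.0007$, so its error is below $.004$. Let $u_i$ be the last column of Table 1. Allowing $.0002$ for rounding gives $u_i-.0042\le h_i\le u_i+.0002$. Substitution in (3) yields

$$.0360\le D|_{m=0}\le.0536,\qquad -.1014\le D|_{m=1}\le-.0837 .$$

Both intervals lie strictly inside those claimed.

*Step 3: nearby coefficients.* Start at $m=1$ and move each of $b_\pm$ by at most $\theta=10^{-4}$. By (2), $\beta$ moves by at most $\theta$, and $\alpha$ by at most $(5+.4\cdot18)\theta/21<\theta$.

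The variables $Y$, $Y-\beta X$ and $X-\alpha Y$ are combinations of $X$ and the conditionally independent noise of $Y$, with coefficients

$$(b,1),\qquad(b-\beta,1),\qquad(1-\alpha b,-\alpha).$$

Each coefficient starts with modulus at least $.2$ and moves by at most $3\theta$. Every conditional standard deviation therefore changes by a factor in $[.9985,1.0015]$. By Lemma 5, each of the three entropies changes by less than $.002$, so $D<-.077$.

*Step 4: smoothing.* Perturb each state by at most $r$, independently of the Gaussian innovations. As $r\to0$, the regression coefficients converge, and the four conditional standard deviations converge uniformly to their positive unperturbed values. Lemma 5 shows that $D$ converges, so both strict signs persist for small $r$. □
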